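\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{con}[dfn]{Condition}
\newtheorem{rem}[dfn]{Remark}

\newcommand{\zer}{{\rm zer}}
\newcommand{\dom}{{\rm dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Three-Operator Splitting with Two-Step Inertial Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent This note gives a short, self-contained proof of the theorem of Iyiola, Jolaoso and Shehu on Davis--Yin splitting with two-step inertia in Hilbert spaces. A linear change of variable absorbs both inertial terms, and the triangle inequality in $\ell^2$ controls the resulting error. A single summation then leads to all four conclusions of the theorem: weak convergence of the iterates, square summability of the errors in the forward step, weak convergence of both resolvent sequences, and their strong convergence under the usual additional hypotheses. The only result imported from monotone operator theory is Minty's theorem. The original conditions on the parameters are replaced by one weaker inequality.
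\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. Recall that $A:H\to2^H$ is monotone if $\ip{x-x'}{u-u'}\ge0$ whenever $u\in Ax$ and $u'\in Ax'$, and maximal monotone if it also has no proper monotone extension. For $\eta>0$, a map $C:H\to H$ is $\eta$-cocoercive if $\ip{x-x'}{Cx-Cx'}\ge\eta\|Cx-Cx'\|^2$ for all $x,x'$. Given maximal monotone operators $A,B$ and an $\eta$-cocoercive map $C$, the problem is to
\begin{equation}\label{prob}
\text{find } x\in H \text{ with } 0\in Ax+Bx+Cx.
\end{equation}
Its solution set is written $\zer(A+B+C)$.

Davis and Yin \cite{DaY} solved \eqref{prob} by relaxed iteration of
\begin{equation}\label{T}
T:=I-J_{\gamma B}+J_{\gamma A}\circ(2J_{\gamma B}-I-\gamma C\circ J_{\gamma B}),
\end{equation}
where $J_{\gamma A}:=(I+\gamma A)^{-1}$. Their method contains forward-backward splitting ($B=0$) and Douglas--Rachford splitting ($C=0$). One-step inertia was added to the proximal point method in \cite{AA}, to Douglas--Rachford splitting in \cite{BCH}, and to Davis--Yin splitting in \cite{CVY,CTY}. Multi-step schemes were treated in \cite{CG} under summability conditions involving the iterates.

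Following the two-step proximal point method of \cite{IS}, Iyiola, Jolaoso and Shehu \cite{IJS} studied the scheme
\begin{equation}\label{ALG}
\begin{cases}
y_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}),\\
w_n=J_{\gamma B}(y_n),\\
z_n=J_{\gamma A}(2w_n-y_n-\gamma Cw_n),\\
x_{n+1}=y_n-\rho w_n+\rho z_n,
\end{cases}\qquad n\ge1,
\end{equation}
with $\theta\ge0\ge\delta$ and arbitrary $x_{-1},x_0,x_1\in H$. Their main result \cite[Theorem 3.6]{IJS} establishes its convergence with no hypothesis on the iterates.

\medskip\noindent
\textbf{Earlier proofs.} The proof in \cite{IJS}, which is the only one we know, builds a Lyapunov function from
\[
\|x_n-y^*\|^2-\theta\|x_{n-1}-y^*\|^2-\delta\|x_{n-2}-y^*\|^2,\qquad Ty^*=y^*,
\]
and two weighted squared increments. It needs three sign verifications and a modified Opial argument, followed by a separate argument for each remaining conclusion. It also imports the averagedness estimates of \cite{DaY}, the demiclosedness principle and two closedness theorems for maximal monotone graphs.

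Simpler proofs exist for special cases. For $\delta=0$, Maul\'en, Fierro and Peypouquet \cite{MFP} give a concise analysis of the fixed point iteration. Their Lyapunov function also has a negative term, so its nonnegativity and the convergence of $\|x_n-y^*\|$ each take a further argument. For $\theta=\delta=0$, Arag\'on-Artacho and Torregrosa-Bel\'en \cite{AT} give a direct proof, in which the weak limit of $\{w_n\}$ is identified through a maximal monotone operator on $H^3$. When also $C=0$, Svaiter's simplified proof \cite{Sv} identifies this limit through a closedness theorem of Bauschke \cite{Ba}.

\medskip\noindent
\textbf{Our contribution.} We prove the whole of \cite[Theorem 3.6]{IJS}, under weaker conditions on the parameters, using two observations. First, the point
\begin{equation}\label{q}
q_n:=\frac{x_n-\theta x_{n-1}-\delta x_{n-2}}{1-\theta-\delta}
\end{equation}
moves at each step by a fixed multiple of $Ty_n-y_n$. It is therefore enough to expand the single square $\|q_{n+1}-y^*\|^2$. There are no Lyapunov weights to choose, only one sign has to be checked, and Opial's lemma applies in its usual form. Second, the weak limit of $\{w_n\}$ and $\{z_n\}$ can be identified by applying the monotonicity of $A$ to two iterates. No closedness theorem or product space is needed, so this step is simpler than those above even without inertia.

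Several ingredients are borrowed. Proposition \ref{prop} is a form of the basic estimate of \cite{DaY}. We prove it as in \cite[Lemma 3.2 and Theorem 3.3]{AT}, keeping the nonnegative remainders. Strong convergence is deduced as in \cite{AT,DaY}, and the stepsize range $(0,4\eta)$ is known without inertia \cite{AT,DP}. For $\delta=0$, the variable \eqref{q} is familiar from the heavy ball method \cite{GFJ}. Its numerator also occurs in \cite{IJS}, where it is used only to compare two weak cluster points. Estimating a feedback loop in truncated $\ell^2$ norms is the small-gain technique of Zames \cite{Za}; see \cite{LRP,MF} for related control methods in optimization. Double limits of monotonicity inequalities are also classical; see, for example, \cite{BCP}.

\medskip\noindent
\textbf{Outline.} Section \ref{Sec2} contains the one inequality about $T$ that we need. Section \ref{Sec3} motivates \eqref{q} in continuous time and proves the theorem. Section \ref{Sec4} comments on inertia with more than two steps.

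\section{Preliminaries}\label{Sec2}

Let $A,B,C$ be as in \eqref{prob}, let $F(T)$ be the set of fixed points of \eqref{T}, and take
\[
\gamma\in(0,4\eta),\qquad \beta:=\frac{2\eta}{4\eta-\gamma},\qquad\text{so that}\quad\frac1{2\beta}=1-\frac{\gamma}{4\eta}.
\]
By Minty's theorem \cite{Mi}, the resolvents $J_{\gamma A}$ and $J_{\gamma B}$ are single-valued nonexpansive maps defined on all of $H$. To each $y\in H$ we attach the vectors
\begin{gather*}
w:=J_{\gamma B}(y),\qquad c:=Cw,\qquad z:=J_{\gamma A}(2w-y-\gamma c),\qquad r:=y-Ty,\\
u:=y-w\in\gamma Bw,\qquad v:=2w-y-\gamma c-z\in\gamma Az.
\end{gather*}
They satisfy the linear relations
\begin{equation}\label{rel}
y=w+u,\qquad r=w-z=u+v+\gamma c.
\end{equation}
The vectors attached to $y'$, $y^*$ or $y_n$ carry the same decoration, in agreement with \eqref{ALG}.

\begin{prop}[cf.\ \cite{AT,DaY}]\label{prop}
We have $\zer(A+B+C)=J_{\gamma B}(F(T))$. Moreover, let $y,y'\in H$ and write $\Delta y:=y-y'$, $\Delta w:=w-w'$, and so on. Then
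\begin{equation}\label{key}
\ip{\Delta y}{\Delta r}\ge\frac1{2\beta}\|\Delta r\|^2+E(y,y'),
\end{equation}
where $E$ is the following sum of three nonnegative terms:
\begin{equation}\label{E}
E(y,y'):=\ip{\Delta z}{\Delta v}+\ip{\Delta w}{\Delta u}+\gamma\eta\Big\|\Delta c-\frac{\Delta r}{2\eta}\Big\|^2.
\end{equation}
\end{prop}

\begin{proof}
If $r=0$, then $w=z$ and $u+v+\gamma c=0$, so $w$ solves \eqref{prob}. Conversely, if $x$ solves \eqref{prob}, choose $b\in Bx$ with $-b-Cx\in Ax$. Then $y:=x+\gamma b$ has $w=z=x$, and so $r=0$.

The first two terms of \eqref{E} are nonnegative because $A$ and $B$ are monotone. The differences also satisfy \eqref{rel}, so
\[
\ip{\Delta z}{\Delta v}+\ip{\Delta w}{\Delta u}+\gamma\ip{\Delta w}{\Delta c}
=\ip{\Delta w-\Delta v}{\Delta r}
=\ip{\Delta y-\Delta r+\gamma\Delta c}{\Delta r}.
\]
Since $\ip{\Delta w}{\Delta c}\ge\eta\|\Delta c\|^2$, it follows that
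\[
\ip{\Delta y}{\Delta r}\ge\ip{\Delta z}{\Delta v}+\ip{\Delta w}{\Delta u}+\|\Delta r\|^2-\gamma\ip{\Delta c}{\Delta r}+\gamma\eta\|\Delta c\|^2.
\]
Completing the square in $\Delta c$ gives \eqref{key}.
\end{proof}

\begin{dfn}\label{def}
An operator $A$ is uniformly monotone on $S\subset\dom(A)$ if there is a nondecreasing $\phi:[0,\infty)\to[0,\infty]$, vanishing only at $0$, such that $\ip{x-x'}{a-a'}\ge\phi(\|x-x'\|)$ for all $x,x'\in S$, $a\in Ax$ and $a'\in Ax'$. The map $C$ is demiregular at $x$ if $p_n\rightharpoonup x$ and $Cp_n\to Cx$ imply $p_n\to x$.
\end{dfn}

These are the standard definitions, and the ones on which the proof in \cite{IJS} relies. (The statement of the theorem there mentions only $\phi(0)=0$, which alone would be no restriction on $A$.)

\begin{lem}[Opial \cite{Op}]\label{opial}
Let $\emptyset\ne S\subset H$ and $\{p_n\}\subset H$. If $\|p_n-y\|$ converges for each $y\in S$ and every weak sequential cluster point of $\{p_n\}$ lies in $S$, then $\{p_n\}$ converges weakly to a point of $S$.
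\end{lem}

\begin{proof}
The sequence is bounded, so it suffices to show that any two cluster points $y,y'$ coincide. Since $\|p_n-y\|^2-\|p_n-y'\|^2$ converges, so does $\ip{p_n}{y-y'}$. Hence $\ip{y}{y-y'}=\ip{y'}{y-y'}$, that is, $y=y'$.
\end{proof}

\section{Our Contributions}\label{Sec3}

\subsection{Motivation from Dynamical Systems}

This subsection only explains the idea and is not used in the proofs. In \cite{IJS}, the scheme \eqref{ALG} is motivated by a damped equation of the form
\[
\ddot x+\alpha\dot x=-r,\qquad r:=x-Tx,\quad\alpha>0.
\]
The point $q:=x+\dot x/\alpha$ satisfies the first order equation $\alpha\dot q=-r$. For $y^*\in F(T)$ this gives
\[
\frac{\alpha}{2}\frac{d}{dt}\|q-y^*\|^2=-\ip{x-y^*}{r}-\frac1\alpha\ip{\dot x}{r}.
\]
By \eqref{key}, the first term on the right is at most $-\|r\|^2/(2\beta)$. The velocity $\dot x$ solves a stable linear equation driven by $r$, so its $L^2$ norm is at most $1/\alpha$ times that of $r$, plus a constant. With enough damping, the first term therefore absorbs the second after integration. The point \eqref{q} is the discrete counterpart of $q$.

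\subsection{Convergence Analysis}

\begin{asm}\label{asm}
The operators $A,B$ are maximal monotone, $C$ is $\eta$-cocoercive, and $\zer(A+B+C)\neq\emptyset$. Also $\gamma\in(0,4\eta)$ and $\beta:=2\eta/(4\eta-\gamma)$.
\end{asm}

\begin{con}\label{con}
The parameters $\theta\in[0,1)$, $\delta\le0$ and $\rho>0$ satisfy
\begin{equation}\label{cond}
\lambda\Big(1+\frac{2s^2}{m}\Big)<1-s,\qquad\text{where}\quad \lambda:=\beta\rho,\quad s:=\theta+|\delta|,\quad m:=1-\theta-\delta.
\end{equation}
\end{con}

Note that $m=1-s+2|\delta|>0$, and that \eqref{cond} forces $s<1$.

\begin{rem}\label{full}
The hypotheses of \cite[Theorem 3.6]{IJS} imply ours. There $\gamma\in(0,2\eta\epsilon)$ with $\epsilon\in(0,1)$, and the requirements of \cite[Condition 3.2]{IJS} include $0<\lambda<1$, $0\le\theta<\frac12$, $\delta\le0$ and
\begin{gather*}
|\delta|<\frac{1-\lambda-\theta-\lambda\theta}{1-\lambda},\\
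\lambda\theta(1+\theta)-(1-\lambda)(1-\theta)^2<(2\theta-\lambda+2)\delta+(1-2\lambda)\delta^2.
\end{gather*}
The first inequality gives $|\delta|<1-\theta$, so $0<1-s\le m$. Collecting the terms in $\lambda$ turns the second into
\[
\lambda(1-s+2s^2+4\theta\delta)<(1-s)^2+4\theta\delta.
\]
As $(1-\lambda)\theta\delta\le0$, we get $\lambda(1-s+2s^2)<(1-s)^2$. Dividing by $1-s$ and using $1-s\le m$ yields \eqref{cond}.
\end{rem}

\begin{rem}
(a) For $\delta=0$, \eqref{cond} is the one-step condition $\lambda(1-\theta+2\theta^2)<(1-\theta)^2$ of \cite[(18)]{MFP}.

\noindent(b) Condition \ref{con} is strictly weaker than \cite[Condition 3.2]{IJS}. The values $\theta=0.49$, $\delta=-0.01$, $\lambda=0.24$ from the second experiment of \cite{IJS} satisfy \eqref{cond}, which reads $0.470\ldots<0.5$. They violate the last displayed inequality of Remark \ref{full}, whose left side is $0.235296$ and whose right side is $0.2304$.
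\end{rem}

The next lemma is the only place where the inertial terms are handled.

\begin{lem}\label{main}
Under Assumption \ref{asm} and Condition \ref{con}, the sequences \eqref{ALG} and \eqref{q} satisfy $x_n-y_n\to0$, $q_n-y_n\to0$ and $\sum_n\|r_n\|^2<\infty$. For every $y^*\in F(T)$, the sequence $\|q_n-y^*\|$ converges and $\sum_nE(y_n,y^*)<\infty$.
\end{lem}

\begin{proof}
Put $d_n:=x_n-x_{n-1}$, $e_n:=x_{n+1}-y_n=-\rho r_n$ and $g_n:=m(q_n-y_n)$. The definitions give $m(q_n-x_n)=(y_n-x_n)+\delta d_n$, and
\begin{align}
e_n&=d_{n+1}-\theta d_n-\delta d_{n-1}=m(q_{n+1}-q_n),\label{e}\\
g_n&=(\theta+\delta)(\theta d_n+\delta d_{n-1})+\delta d_n.\label{g}
\end{align}
Let $R_N$, $G_N$ and $D_N$ be the $\ell^2$ norms of the finite sequences $(e_n)_{n=1}^N$, $(g_n)_{n=1}^N$ and $(d_n)_{n=0}^{N+1}$, and let $K:=\|d_0\|+\|d_1\|$. The triangle inequality in $\ell^2$, applied to \eqref{e} and \eqref{g}, gives $D_N\le K+R_N+sD_N$ and $G_N\le(s^2+|\delta|)D_N$. Hence
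\begin{equation}\label{gain}
D_N\le\frac{K+R_N}{1-s},\qquad G_N\le\kappa(K+R_N),\qquad\text{where}\quad\kappa:=\frac{s^2+|\delta|}{1-s}.
\end{equation}

Fix $y^*\in F(T)$, a set which is nonempty by Proposition \ref{prop}. Write $V_n:=m^2\|q_n-y^*\|^2$ and $E_n:=E(y_n,y^*)$. By \eqref{e}, and then by \eqref{key} with $\Delta r=r_n=-e_n/\rho$,
\begin{align}
V_{n+1}-V_n&=2m\ip{y_n-y^*}{e_n}+2\ip{g_n}{e_n}+\|e_n\|^2\nonumber\\
&\le-\Big(\frac m\lambda-1\Big)\|e_n\|^2-2m\rho E_n+2\|g_n\|\|e_n\|.\label{step}
\end{align}
Sum over $1\le n\le N$. By the Cauchy--Schwarz inequality, \eqref{gain} and $V_{N+1}\ge0$,
\[
\Big(\frac m\lambda-1-2\kappa\Big)R_N^2+2m\rho\sum_{n=1}^NE_n\le V_1+2\kappa KR_N.
\]
Since $1+2\kappa=(m+2s^2)/(1-s)$, inequality \eqref{cond} says exactly that the coefficient of $R_N^2$ is positive. So $\{R_N\}$ is bounded and $\sum_nE_n<\infty$.

By \eqref{gain}, the sequences $\{e_n\}$, $\{d_n\}$ and $\{g_n\}$ are all square summable, which proves the first three claims. It also shows that $\sum_k\|g_k\|\|e_k\|<\infty$. By \eqref{step}, the nonnegative sequence $V_n+2\sum_{k\ge n}\|g_k\|\|e_k\|$ is nonincreasing, so $\{V_n\}$ converges.
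\end{proof}

By Remark \ref{full}, the following theorem contains \cite[Theorem 3.6]{IJS}.

\begin{thm}\label{thm}
Under Assumption \ref{asm} and Condition \ref{con}, the sequences generated by \eqref{ALG} have the following properties.
\begin{itemize}
\item[\rm(i)] $\{x_n\}$ converges weakly to some $y^*\in F(T)$, and $x^*:=J_{\gamma B}(y^*)$ solves \eqref{prob}.
\item[\rm(ii)] $\sum_{n=1}^\infty\|Cw_n-Cx\|^2<\infty$ for every $x\in\zer(A+B+C)$.
\item[\rm(iii)] $\{w_n\}$ and $\{z_n\}$ converge weakly to $x^*$.
\item[\rm(iv)] $\{w_n\}$ and $\{z_n\}$ converge strongly to $x^*$ in each of these cases:
\begin{itemize}
\item[\rm(a)] $A$ is uniformly monotone on each nonempty bounded subset of its domain;
\item[\rm(b)] the same holds for $B$;
\item[\rm(c)] $C$ is demiregular at each solution of \eqref{prob}.
\end{itemize}
\end{itemize}
\end{thm}

\begin{proof}
Throughout we use Lemma \ref{main}, and in particular $w_n-z_n=r_n\to0$.

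\medskip\noindent
(i) Suppose that $q_n\rightharpoonup y'$ along a subsequence. Along it $y_n\rightharpoonup y'$ and $r_n-r'\to-r'$, so \eqref{key} gives
\[
\frac1{2\beta}\|r_n-r'\|^2\le\ip{y_n-y'}{r_n-r'}\to0.
\]
Thus $r'=0$, that is, $y'\in F(T)$. By Lemma \ref{opial}, $\{q_n\}$ converges weakly to some $y^*\in F(T)$, and so do $\{y_n\}$ and $\{x_n\}$. The point $x^*=w^*=z^*$ solves \eqref{prob} by Proposition \ref{prop}.

\medskip\noindent
(ii) Write $x=J_{\gamma B}(y')$ with $y'\in F(T)$. Since $\sum_nE(y_n,y')<\infty$, the last term of \eqref{E} shows that $\{Cw_n-Cx-r_n/(2\eta)\}$ is square summable. So is $\{r_n\}$, and (ii) follows.

\medskip\noindent
(iii) Put $a_n:=z_n-z^*=z_n-x^*$ and $b_n:=v_n-v^*$. Then $0\le\ip{a_n}{b_n}\le E(y_n,y^*)\to0$. By the definition of $v$, together with $y_n\rightharpoonup y^*$ and (ii),
\[
b_n-a_n=2r_n-(y_n-y^*)-\gamma(Cw_n-Cx^*)\rightharpoonup0.
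\]
The sequence $\{a_n\}$ is bounded, because $\|a_n\|\le\|r_n\|+\|y_n-y^*\|$. Suppose that $a_n\rightharpoonup h$ along a subsequence, so that $b_n\rightharpoonup h$ along it too. Monotonicity of $A$ at $z_n$ and $z_k$ gives $\ip{a_n-a_k}{b_n-b_k}\ge0$, that is,
\[
\ip{a_n}{b_k}+\ip{a_k}{b_n}\le\ip{a_n}{b_n}+\ip{a_k}{b_k}.
\]
Letting $k\to\infty$ and then $n\to\infty$ along the subsequence, we obtain $2\|h\|^2\le0$. So $0$ is the only weak cluster point of $\{a_n\}$. Hence $z_n\rightharpoonup x^*$ and $w_n\rightharpoonup x^*$.

\medskip\noindent
(iv) It suffices to treat one of the two sequences. In case (a), let $\phi$ be as in Definition \ref{def} for the bounded set $\{x^*,z_1,z_2,\dots\}\subset\dom(A)$. Then
\[
\gamma\phi(\|z_n-x^*\|)\le\ip{z_n-z^*}{v_n-v^*}\le E(y_n,y^*)\to0,
\]
so $z_n\to x^*$. Case (b) is the same, with $(w,u)$ in place of $(z,v)$. In case (c), parts (ii) and (iii) give $Cw_n\to Cx^*$ and $w_n\rightharpoonup x^*$, so $w_n\to x^*$.
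\end{proof}

Taking $B=0$, so that $w_n=y_n$, recovers the forward-backward corollary of \cite{IJS}.

\begin{cor}
Suppose that Assumption \ref{asm} holds with $B=0$ and that Condition \ref{con} holds. Let $y_n$ be as in \eqref{ALG} and let $x_{n+1}=(1-\rho)y_n+\rho J_{\gamma A}(y_n-\gamma Cy_n)$. Then $\{x_n\}$ and $\{y_n\}$ converge weakly to the same zero of $A+C$, and $\sum_n\|Cy_n-Cx\|^2<\infty$ for every $x\in\zer(A+C)$.
\end{cor}

\section{Final Remarks}\label{Sec4}

The proof uses the extrapolation only through \eqref{e} and \eqref{g}, so it does not grow with the number of inertial steps. Let $y_n=x_n+\sum_{i=1}^k\theta_id_{n+1-i}$, where the $\theta_i$ have any signs and $s:=\sum_i|\theta_i|<1$. Set $m:=1-\sum_i\theta_i$ and $q_n:=(x_n-\sum_i\theta_ix_{n-i})/m$. Then $e_n=m(q_{n+1}-q_n)$ as before, and
\[
g_n=(1-m)(y_n-x_n)+\sum_{i=1}^k\theta_i(x_n-x_{n+1-i}).
\]
Since $x_n-x_{n+1-i}$ is a sum of $i-1$ increments, \eqref{gain} holds with
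\[
\kappa=\frac{s^2+\sum_i(i-1)|\theta_i|}{1-s}
\]
and with $K$ the sum of the norms of the $k$ initial increments. The rest of the proof is unchanged, so all conclusions of Theorem \ref{thm} hold whenever $0<\beta\rho(1+2\kappa)<m$. We do not claim that this condition or \eqref{cond} is sharp.

\end{document}
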